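# Masked Consensus by Telescoping: A Short Convergence Proof for ZO-COSMO

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-COSMO is a decentralized zeroth-order method that queries and averages on the same random set of $q$ out of $d$ coordinates. We give a short, self-contained proof of its main convergence theorem (Zhang et al., 2026, Theorem 4) under the original assumptions. The proof uses two inequalities that hold for every realization of the masks. A telescoping identity and the triangle inequality bound the total disagreement, and completing one scalar square gives descent. The dependence between querying and mixing never has to be analyzed. The resulting bound has explicit constants, and its leading smoothing-bias term is smaller by a factor of $d$. The same two inequalities give the sparse-momentum variant with global support the same rate, including the $1/N$ reduction of oracle noise.

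## 1 Introduction

Suppose that $N$ agents on a graph can evaluate their own losses but cannot differentiate them. Their common task is

$$
\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N F_i(x),
$$

with each $F_i$ smooth and possibly nonconvex. In ZO-COSMO (Zhang et al., 2026), public randomness selects $q$ coordinates per round. Agents take a finite-difference step on those coordinates and then average them with their neighbors, so messages need no indices.

Using one mask for both operations makes the step and the mixing operator dependent. The original proof tracks this dependence through conditional expectations, one coordinate at a time. It also develops separate bias, second-moment, and alignment estimates for the vector estimator. This raises a question.

> ***Can both the mixing analysis and the descent analysis be done before taking any expectation?***

They can, because the mask and the direction are shared. A coordinate is frozen outside the mask, so the disagreement it has after one activation is exactly what it brings to the next. In addition, all agents step along one line, so descent of their average is a scalar calculation.

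### 1.1 Contributions

- **A deterministic disagreement bound.** Lemma 1 has a two-line proof and holds for any sequence of masks. It replaces the conditional contraction recursion, its tuned Young parameter, and its unrolling.

- **Scalar descent.** Inequality (8) replaces the bias and alignment estimates, the second-moment bound for the averaged estimator, and the absorption step. With Lemma 1, it proves the full rate (Theorem 1).

- **Momentum by the same argument.** A second use of Lemma 1 bounds the momentum buffer and extends the rate to sparse momentum (Theorem 2).

## 2 Related Work

**ZO-COSMO and masked gossip.** The algorithm, assumptions, and target rate are due to Zhang et al. (2026), who call this rate their main theorem. Their Appendices A.10–A.17 contain the only earlier proof we know. We do not revisit their separate results on decoding and matchings. Earlier methods that mix only some coordinates include block-wise consensus (Notarnicola et al., 2018) and gossip with shared-seed masks (Tang et al., 2020). The latter uses dense gradients, and its consensus bound is quadratic in the inverse sampling probability. The present theorem requires linear dependence.

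**Descent and consensus analysis.** We retain the standard split into descent of the average and control of disagreement (Lian et al., 2017; Koloskova et al., 2020). Bounding the norm of an entire error sequence by a fraction of itself is the small-gain idea, used in distributed optimization by Nedić et al. (2017). Without masks, Lemma 1 is the familiar $\ell^2$ bound for a stable recursion; see, for example, Xu et al. (2015). Our observation is that it survives arbitrary masking, with the same constant, if only active coordinates are counted.

**Biased estimates and momentum.** Random two-point estimators are classical (Nesterov and Spokoiny, 2017). Completing the square is standard for biased SGD (Ajalloeian and Stich, 2020), and pathwise descent inequalities appear in high-probability analyses (Armacki et al., 2026). We apply this calculation to the scalar coefficient of the shared direction. The auxiliary sequence in the proof of Theorem 2 comes from Zhang et al. (2026) and is a masked version of a standard construction (Yu et al., 2019).

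## 3 Algorithm

Fix $1\le q\le d$, a mixing matrix $W$, a stepsize $\eta>0$, and a query radius $\mu>0$. Agent $i$ can query $f_i(\cdot\,;\xi_i)$, whose mean is $F_i$. The rows of $X_t\in\mathbb R^{N\times d}$ are the states $x_{i,t}$.

**Algorithm 1 (ZO-COSMO; Zhang et al., 2026).** For $t=0,\dots,T-1$:

1. Independently of the past, publicly draw a uniform $q$-subset $\mathcal S_t\subseteq[d]$ and independent uniform signs $\epsilon_t\in\{\pm1\}^d$. Put $P_t=\operatorname{diag}(\mathbf 1_{\mathcal S_t})$ and $u_t=P_t\epsilon_t$.
2. Form the matrix $\hat G_t$ with rows
$$
\hat g_{i,t}=\frac dq\,\frac{f_i(x_{i,t}+\mu u_t;\xi_{i,t})-f_i(x_{i,t}-\mu u_t;\xi_{i,t})}{2\mu}\,u_t .
$$
3. Set $Y_t=X_t-\eta\hat G_t$ and $X_{t+1}=Y_t(I-P_t)+WY_tP_t$.

With sparse momentum $\beta\in[0,1)$, agent $i$ also keeps a buffer

$$
m_{i,0}=0,\qquad m_{i,t+1}=(I-P_t)m_{i,t}+\beta P_tm_{i,t}+(1-\beta)\hat g_{i,t},
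$$

and Step 3 uses $P_tm_{i,t+1}$ in place of $\hat g_{i,t}$.

## 4 Theoretical Analysis

### 4.1 Notation

Write $J=N^{-1}\mathbf 1\mathbf 1^\top$ and $\|A\|_N^2=N^{-1}\|A\|_F^2$. A bar denotes an average over agents. Disagreement and stationarity are measured by

$$
Z_t=(I-J)X_t,\qquad \mathcal E_t=\mathbb E\|Z_t\|_N^2,\qquad
\mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2 .
$$

For $\theta\in[0,1)$, put $\kappa_\theta=\theta/(1-\theta)$.

### 4.2 Assumptions

These are the four assumptions of Zhang et al. (2026).

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz, and $F$ has a finite lower bound $F^*$.

**Assumption 2.** $W$ is a symmetric doubly stochastic matrix with nonnegative entries, and $\rho:=\|W-J\|_2<1$.

**Assumption 3.** The vector $\nabla f_i(x;\xi_i)$ has mean $\nabla F_i(x)$ and total variance at most $\sigma^2$. At the iterates, $\mathbb E_{\xi_i}\|\nabla f_i(x;\xi_i)\|^2\le G^2+\sigma^2$. Samples are fresh: given the past and the current public draw, the $\xi_{i,t}$ are independent and have the laws of the $\xi_i$.

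**Assumption 4.** For all $i,x,\xi$ and all directions $u$ that the algorithm can draw,

$$
|f_i(x+\mu u;\xi)-f_i(x-\mu u;\xi)-2\mu\nabla f_i(x;\xi)^\top u|\le (L_3/3)\mu^3\|u\|^3 .
$$

### 4.3 Convergence Bound

Set $\Delta_0=F(\bar x_0)-F^*$ and $b=L_3\mu^2q\sqrt d/6$.

**Theorem 1.** *Let Assumptions 1–4 hold, and start all agents of Algorithm 1 at the same point. If $\eta\le 1/(2Ld)$, then for every $T\ge1$,*

$$
\mathcal R_T\le\frac{2\Delta_0}{\eta T}+\frac{2L\eta d\sigma^2}{N}+2b^2
+\frac{4L^2\eta^2\kappa_\rho^2\,d^2(G^2+\sigma^2+b^2)}{q}. \tag{1}
$$

*In particular, take $\mu=\Theta((dq)^{-1/2}T^{-1/4})$ and $\eta=c_\eta T^{-1/2}$ with any fixed $c_\eta>0$. For every $T$ at which the stepsize condition holds,*

$$
\mathcal R_T\le\mathcal O\!\left(\frac{\Delta_0}{\sqrt T}+\frac{d\sigma^2}{N\sqrt T}+\frac1T
+\frac{d^2(G^2+\sigma^2)}{q(1-\rho^2)^2\,T}\right). \tag{2}
$$

*Proof.* The complete argument is in Appendices A.2–A.4. ∎

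**Remark 1.** Bound (2) is Theorem 4 of Zhang et al. (2026). That theorem assumes $\eta\le\min\{L^{-1},c(Ld)^{-1}\}$ for an unspecified universal $c$, and we obtain $c=1/2$. Up to constants, each term of (1) is at most its counterpart in their finite-stepsize bound. Their leading bias term has order $\mu^4d^2q^2$, whereas $b^2$ has order $\mu^4dq^2$.

**Remark 2.** The constant in (2) depends only on $L$, $L_3$, $c_\eta$, the constant in the choice of $\mu$, and a positive lower bound on

$$
\lambda=(1-\rho^2)^2+G^2+\sigma^2 .
$$

For example, it is uniform in $T,d,q,N,\rho,G,\sigma$ whenever $G^2+\sigma^2\ge1$. The quantity $\lambda$ is used only to absorb a term of order $T^{-2}$, which the original proof also contains and drops. Appendix B shows that no proof can remove this dependence.

The rate persists under momentum.

**Theorem 2.** *Under the hypotheses of (1), the sparse-momentum variant has $\mathcal R_T$ at most three times the right side of (1), with $\kappa_\rho^2$ replaced by $\kappa_\rho^2+\kappa_\beta^2$.*

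*Proof.* This is shown in Appendix A.5. ∎

For global supports, the momentum bound of Zhang et al. (2026) has a term of order $\eta d(G^2+\sigma^2)$ in place of $\eta d\sigma^2/N$. Its mixing term also has an extra factor $d/q$. On the other hand, it covers matchings and has no stepsize restriction.

## 5 Conclusion

The convergence of ZO-COSMO follows from two features of its update: inactive coordinates do not move, and the network average moves along the public direction. Each gives an elementary pathwise inequality. The law of the public draw enters only afterwards, through one second-moment identity.

## A Proofs

### A.1 Proof Structure

Appendix A.2 writes each estimator as a scalar times a common vector. Appendix A.3 bounds disagreement, and Appendix A.4 proves descent and concludes. The only optimization fact used without proof is the smoothness inequality $F(x+h)\le F(x)+\nabla F(x)^\top h+\frac L2\|h\|^2$. Theorem 1 does not rely on Appendices A.5 and B.

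### A.2 The Common Direction

Put $v_t=\sqrt{d/q}\,u_t$, so that $\|v_t\|^2=d$. Multiplying Assumption 4 by $\sqrt{d/q}/(2\mu)$ shows that

$$
\hat g_{i,t}=s_{i,t}v_t\quad\text{for a scalar }s_{i,t}\text{ with}\quad
|s_{i,t}-v_t^\top\nabla f_i(x_{i,t};\xi_{i,t})|\le b. \tag{3}
$$

Each coordinate is selected with probability $q/d$, and the signs are independent and centered. Thus $\mathbb E\,v_tv_t^\top=I=\frac dq\,\mathbb EP_t$, and

$$
\mathbb E(v_t^\top w)^2=\mathbb E\|w\|^2=\frac dq\,\mathbb E\|P_tw\|^2 \tag{4}
$$

for any random vector $w$ independent of the round-$t$ public draw. This includes every function of the past and the current oracle samples. By (3), (4), and Assumption 3,

$$
\mathbb E\|\hat g_{i,t}\|^2=d\,\mathbb Es_{i,t}^2\le 2d(G^2+\sigma^2+b^2)=:\Gamma^2. \tag{5}
$$

In particular, the iterates are square integrable and all expectations below are finite.

### A.3 Disagreement by Telescoping

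**Lemma 1.** *Let $P_0,\dots,P_{T-1}$ be any coordinate projectors, $\theta\in[0,1)$, and $c_t\ge0$. Suppose that matrices $U_0=0,U_1,\dots,U_T$ satisfy*

$$
U_{t+1}(I-P_t)=U_t(I-P_t),\qquad \|U_{t+1}P_t\|_N\le\theta\|U_tP_t\|_N+c_t .
$$

*Then*

$$
\sum_{t<T}\|U_tP_t\|_N^2\le\sum_{t<T}\|U_{t+1}P_t\|_N^2\le\frac1{(1-\theta)^2}\sum_{t<T}c_t^2 .
$$

*Proof.* Let $A,B,C$ be the square roots of the three sums, in order. Inactive columns do not change, so

$$
B^2-A^2=\sum_{t<T}\bigl(\|U_{t+1}\|_N^2-\|U_t\|_N^2\bigr)=\|U_T\|_N^2\ge0 .
$$

The triangle inequality in $\mathbb R^T$ now gives $B\le\theta A+C\le\theta B+C$. ∎

In Algorithm 1 we have $Z_0=0$, $\hat G_tP_t=\hat G_t$, and $JW=WJ=J$. Hence

$$
Z_{t+1}(I-P_t)=Z_t(I-P_t),\qquad Z_{t+1}P_t=(W-J)(Z_tP_t-\eta\hat G_t).
$$

Lemma 1 therefore applies to $Z_t$ on every sample path, with $\theta=\rho$ and $c_t=\rho\eta\|\hat G_t\|_N$. Taking expectations, and using (4) on each row of $Z_t$ together with (5), we get

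$$
\frac1T\sum_{t<T}\mathcal E_t=\frac d{qT}\,\mathbb E\sum_{t<T}\|Z_tP_t\|_N^2\le\frac dq\,\eta^2\kappa_\rho^2\Gamma^2 . \tag{6}
$$

### A.4 Proof of Theorem 1

Since $JW=J$, the average moves by $\bar x_{t+1}=\bar x_t-\eta\bar s_tv_t$. Fix $t$ and write $\bar s_t=a+e+n$, where

$$
a=v_t^\top\nabla F(\bar x_t),\qquad
n=v_t^\top\frac1N\sum_i\bigl(\nabla f_i(x_{i,t};\xi_{i,t})-\nabla F_i(x_{i,t})\bigr).
$$

By (3), the remainder $e$ is within $b$ of $v_t^\top w$, where $w=\frac1N\sum_i(\nabla F_i(x_{i,t})-\nabla F_i(\bar x_t))$ has norm at most $L\|Z_t\|_N$. Given the past and the public draw, $a$ is fixed and the summands of $n$ are independent and centered. So (4) gives

$$
\mathbb Ea^2=\mathbb E\|\nabla F(\bar x_t)\|^2,\qquad
\mathbb Ee^2\le2L^2\mathcal E_t+2b^2,\qquad
\mathbb E[an]=0,\qquad
\mathbb En^2\le\frac{\sigma^2}N. \tag{7}
$$

On every sample path, smoothness, the bound $\bar s_t^2\le2(a+e)^2+2n^2$, and $2L\eta d\le1$ yield

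$$
\begin{aligned}
\frac2\eta\bigl(F(\bar x_{t+1})-F(\bar x_t)\bigr)
&\le-2a\bar s_t+L\eta d\,\bar s_t^2\\
&\le-2a(a+e+n)+(a+e)^2+2L\eta d\,n^2\\
&=-a^2+e^2-2an+2L\eta d\,n^2 .
\end{aligned} \tag{8}
$$

Average over $t<T$ and take expectations. By (7) and $F(\bar x_T)\ge F^*$,

$$
\mathcal R_T\le\frac{2\Delta_0}{\eta T}+\frac{2L\eta d\sigma^2}N+2b^2+\frac{2L^2}T\sum_{t<T}\mathcal E_t . \tag{9}
$$

Inserting (6) proves (1).

For (2), substitute $\eta=c_\eta T^{-1/2}$, $b^2=\mathcal O(1/(dT))$, and $\kappa_\rho\le2/(1-\rho^2)$. This gives the four stated terms and leaves only the part of the last term of (1) that contains $b^2$. Since $4L^2\eta^2d^2\le1$, that part is at most $\kappa_\rho^2b^2/q$, hence at most a constant times

$$
\frac1{q(1-\rho^2)^2T}\le\frac1\lambda\left(\frac1T+\frac{d^2(G^2+\sigma^2)}{q(1-\rho^2)^2T}\right),
$$

with $\lambda>0$ as in Remark 2. This proves (2). ∎

### A.5 Proof of Theorem 2

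Let $M_t$ have rows $m_{i,t}$, and let $V_t=M_{t+1}P_t$ be the matrix of applied directions. Lemma 1 for $M_t$, with $\theta=\beta$ and $c_t=(1-\beta)\|\hat G_t\|_N$, gives

$$
\sum_{t<T}\|M_tP_t\|_N^2\le\sum_{t<T}\|V_t\|_N^2\le\sum_{t<T}\|\hat G_t\|_N^2 . \tag{10}
$$

The disagreement obeys the identities of Appendix A.3 with $V_t$ in place of $\hat G_t$. By (10), the bound (6) still holds. Also, (4), (5), and (10) give $T^{-1}\sum_{t<T}\mathbb E\|M_t\|_N^2\le(d/q)\Gamma^2$.

The buffer update rearranges to $V_t=\hat G_t-\kappa_\beta(M_{t+1}-M_t)$. Hence the point $z_t=\bar x_t-\eta\kappa_\beta\bar m_t$, which is determined by the past, satisfies

$$
z_0=\bar x_0,\qquad z_{t+1}=z_t-\eta\bar s_tv_t .
$$

Put $\mathcal E_t'=N^{-1}\sum_i\mathbb E\|x_{i,t}-z_t\|^2=\mathcal E_t+\mathbb E\|\bar x_t-z_t\|^2$. Since $\|\bar m_t\|\le\|M_t\|_N$,

$$
\frac1T\sum_{t<T}\mathcal E_t'\le\frac dq\,\eta^2(\kappa_\rho^2+\kappa_\beta^2)\Gamma^2=:K .
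$$

The derivation of (9) applies with $z_t,\mathcal E_t'$ in place of $\bar x_t,\mathcal E_t$. It gives $T^{-1}\sum_{t<T}\mathbb E\|\nabla F(z_t)\|^2\le Q+2L^2K$, where $Q$ is the sum of the first three terms of (1). Finally,

$$
\mathbb E\|\nabla F(\bar x_t)\|^2\le2\,\mathbb E\|\nabla F(z_t)\|^2+2L^2\mathcal E_t',
$$

so $\mathcal R_T\le2Q+6L^2K\le3(Q+2L^2K)$, as claimed. ∎

## B The Constant in the Simplified Rate

We show that the constant in (2) cannot be uniform as $\lambda\to0$. Take $d=q=1$, $N=2$, noiseless queries, initial point $0$, $\mu=T^{-1/4}$, and $\eta=\mu^2$, with $T$ large. Define

$$
F_1(x)=\tfrac12(|x|-\mu^2)_+^2,\qquad F_2(x)=\tfrac13\bigl[(-x)_+^3-(-x-1)_+^3\bigr].
$$

Both functions are nonnegative, $2$-smooth, and zero at $0$. Thus $\Delta_0=0$ with $F^*=0$. Since $|F_1'(x)-x|\le\mu^2$ and $F_2''$ is $2$-Lipschitz, Assumption 4 holds with $L_3=12$.

First run the update with $W=I$. Agent 1 stays at $0$ because $F_1$ is even. Agent 2 follows $x\mapsto x+\mu(\mu-x)^3/6$. It increases within $(0,\mu)$ and gains at least $\mu^4/48$ per round until it passes $\mu/2$. After at most $24T^{3/4}+1$ rounds, therefore, $\bar x_t\ge\mu/4$ and

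$$
F'(\bar x_t)=\tfrac12(\bar x_t-\mu^2)\ge\mu/10 .
$$

For large $T$ we obtain the strict inequalities

$$
\mathcal R_T>\frac1{200\sqrt T},\qquad |x_{1,t}|<\mu^2,\qquad x_{2,t}>0\quad(1\le t\le T).
$$

The finite trajectory is deterministic and continuous in $W$. These inequalities thus persist for $W=(1-\varepsilon)I+\varepsilon J$ with small $\varepsilon>0$, and this matrix satisfies Assumption 2. Every local gradient vanishes along this run, so Assumption 3 holds with $G=\sigma=0$.

The expression inside $\mathcal O(\cdot)$ in (2) then equals $1/T$, while $\mathcal R_T>1/(200\sqrt T)$. The instance varies with $T$, so this does not contradict the original theorem for a fixed problem. It shows that the qualification in Remark 2 belongs to the statement itself, whichever proof is used.
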